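# Parallelizing Contextual Bandits with Unknown Variances: The Three-Quarters Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which $P$ processors act simultaneously for $T$ rounds. The reward class has eluder dimension $d$ and log-covering number $L$, and the noise has unknown, action-dependent variances with sum $\Lambda$. We give an algorithm with regret $\tilde O(PL+\sqrt{dL\Lambda}+(dL)^{3/4}\Lambda^{1/4}+dL^{3/4})$, and a matching lower bound for $\Lambda\ge L$ and large $T$. This sharpens both terms of the bound $\tilde O(Pd+\sqrt{dLTP})$ of Chan et al. (2021). It also determines the rate for a single processor. There, the additive term $dL$ of earlier variance-dependent bounds turns out to be avoidable, yet general classes are polynomially harder than linear ones.

## 1 Introduction

In high-throughput screening and online recommendation, many queries are issued at once and few succeed. The total variance $\Lambda$ of the outcomes is then far below the number of queries. This is hard to exploit, because the variance of an outcome is as unknown as its mean.

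Chan et al. (2021, Theorem 1) showed that parallelism has only an additive cost for classes of bounded eluder dimension. For a well-specified model at unit scale, their regret bound is
$$\tilde O\big(Pd+\sqrt{dL\,TP}\big).$$
It charges every query the worst-case noise level. With one processor and unknown variances, the best variance-dependent bound we know of is $\tilde O(d\sqrt{L\Lambda}+dL)$ (Jia et al., 2024; Pacchiano, 2024). Results for revealed variances suggest $\sqrt{dL\Lambda}+dL$ as the target.

We ask for the optimal regret as a function of $P,d,L$ and $\Lambda$. The answer is a burn-in term $PL$ plus a rate with three regimes, two of which lie below that target.

| Total variance | Minimax regret, up to logarithms |
|---|---|
| $L\le\Lambda\le d$ | $PL+dL^{3/4}$ |
| $d\le\Lambda\le dL$ | $PL+(dL)^{3/4}\Lambda^{1/4}$ |
| $\Lambda\ge dL$ | $PL+\sqrt{dL\Lambda}$ |

Our contributions are the following.

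- We give a parallel algorithm that attains these rates without knowing any variance and tolerates misspecification (Theorem 1).
- We construct confidence sets that use the past forecasts to describe the true function with far fewer than $L$ bits. This is what removes the term $dL$.
- We prove matching lower bounds (Theorem 2). In the first two regimes, two actions per context suffice.

### 1.1 Related Work

Batched linear bandits were studied by Han et al. (2020). Chan et al. (2021) extended the eluder analysis of Russo and Van Roy (2013) to batches. Levy et al. (2025) treat delayed feedback with general classes and finitely many actions. For batches of size $P$, their delay term for realizable classes is of order $P\sqrt{LTP}$. These bounds do not adapt to the variances.

For sequential linear bandits, Zhao et al. (2023) obtain $\tilde O(d\sqrt\Lambda+d)$ with unknown variances, and He and Gu (2025) give lower bounds. For general classes, the lower bound of Jia et al. (2024) is $\Omega(\sqrt{d\Lambda}+d)$. The rate $\sqrt{dL\Lambda}+dL$ is known when the variances are revealed or all equal (Pacchiano, 2024). Its analogue for classes of reward distributions is due to Wang et al. (2024). Pacchiano suggested that the leading term $\sqrt{dL\Lambda}$ should hold in general, which Theorem 1 confirms. Our lower bound uses adaptively chosen contexts, whose cost in finite-armed linear bandits is studied by Jin (2026).

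Several of our tools are borrowed. Confidence sets were built from online forecasts by Abbasi-Yadkori et al. (2012), and sorting observations by width goes back to Auer (2002). Our forecaster combines defensive forecasting (Vovk et al., 2005), second-order exponential weights (Cesa-Bianchi et al., 2007) and fixed share (Herbster and Warmuth, 1998). Experts given by lists of corrections appear in Ben-David et al. (2009), and forecasting at several scales in Gaillard and Gerchinovitz (2015). Our sampling rule is a relative of Feel-Good Thompson sampling (Zhang, 2022). The lower bounds use a hidden good arm in a random code (compare Lattimore et al., 2020), the safe-or-risky choice of Jia et al. (2024), and soft covering (Wyner, 1975).

### 1.2 Preliminaries

Let $n=TP\ge2$. The query of processor $p$ in round $t$ is *step* $i=(t-1)P+p$. At this step the learner sees a context $\mathcal X_i\subseteq\mathcal X$, chooses $x_i\in\mathcal X_i$, and earns $r_i=f_\star(x_i)+\xi_i$. Rewards are disclosed at the end of their round.

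The context and the law of the noise may depend on everything that happened at earlier steps, and the law of the noise may also depend on $x_i$. We write $\mathbb E_i$ for expectation given all of this. Maxima over contexts are assumed to be attained. The parallel regret is
$$\mathcal R(T,P)=\sum_{i=1}^n\Big(\max_{x\in\mathcal X_i}f_\star(x)-f_\star(x_i)\Big).$$

**Assumption 1 (Subgaussian Noise).** $\mathbb E_ie^{u\xi_i}\le e^{u^2R^2/2}$ for all $u\in\mathbb R$ and $i\in[n]$.

**Assumption 2 (Bounded Functions).** The function $f_\star$ and all members of $\mathcal F$ are bounded by $B$. Some $f\in\mathcal F$ has $\|f-f_\star\|_\infty\le\epsilon$, where $\epsilon\le2B$.

The learner knows $\mathcal F,T,P,B,R$ and $\epsilon$. It does not know the variances or their possibly random sum $\Lambda=\sum_i\mathbb E_i\xi_i^2$. Increasing $R$ if necessary, we take $R\ge B$. The symbol $\lesssim$ hides universal constants, and $\tilde O,\tilde\Omega$ also hide logarithmic factors.

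## 2 Parallelizing Contextual Bandits with Unknown Variances

**Definition 1 (Eluder Dimension; Russo and Van Roy, 2013).** An action $x$ is *$\alpha$-independent* of $x_1,\dots,x_k$ if some pair $f,f'\in\mathcal F$, called a *witness*, has $\sum_j(f(x_j)-f'(x_j))^2\le\alpha^2$ and $|f(x)-f'(x)|>\alpha$. A sequence is $\alpha$-independent if each element is $\alpha$-independent of its predecessors. The greatest length of such a sequence, over all $\alpha\ge\alpha_0$, is $\dim_E(\mathcal F,\alpha_0)$.

Let $\mathcal G\subseteq\mathcal F$ be a smallest $B/n$-cover in the sup-norm, and fix $g_\star\in\mathcal G$ within $\epsilon+B/n$ of $f_\star$. For $\delta\in(0,1)$, put
$$d=\max\{1,\dim_E(\mathcal F,B/n)\},\qquad L=\max\{1,\log|\mathcal G|\},\qquad\iota=\log(4nd/\delta).$$
We always have $L\lesssim d\iota$. Indeed, take a maximal $B/n$-independent sequence. Two functions that agree on it to within $B/(n\sqrt d)$ in each coordinate are $B/n$-close everywhere, so $|\mathcal G|\le\lceil2n\sqrt d\rceil^d$.

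The algorithm uses nonempty sets $\mathcal G=\mathcal G_1\supseteq\mathcal G_2\supseteq\cdots$, constructed in Section 3. The set $\mathcal G_i$ is a function of the steps before $i$, and is computed once their rewards arrive. Write $x_i^g$ for a maximizer of $g$ on $\mathcal X_i$.

> **Algorithm 1: Parallel Sampling**
>
> Set $Q_1(g)=1$ for all $g\in\mathcal G$. For $t=1,\dots,T$:
> 1. Let $\nu_t\propto Q_t$. At each step $i$ of the round, in parallel, draw a fresh $g\sim\nu_t$ and play $x_i^g$.
> 2. Receive the rewards and compute the sets up to $\mathcal G_{tP+1}$.
> 3. With $\Delta_i(g)=g(x_i^g)-\mathbb E_{g'\sim\nu_t}\,g(x_i^{g'})$, set
> $$Q_{t+1}(g)=Q_t(g)\Big(1+\frac1{4BP}\sum_{i\text{ in round }t}\Delta_i(g)\Big)\mathbf 1\{g\in\mathcal G_{tP+1}\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Psi=\sqrt{dL\Lambda}+Rd\sqrt L+\epsilon\sqrt d\,TP$. With probability at least $1-3\delta$, Algorithm 1 satisfies*
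$$\mathcal R(T,P)\le16BPL+\tilde O\big(\Psi+\sqrt{RdL\,\Psi}\big),$$
*where $\tilde O$ hides a fixed power of $\iota$. For $B=R=1$ and $\epsilon=0$, this is*
$$\tilde O\big(PL+\sqrt{dL\Lambda}+(dL)^{3/4}\Lambda^{1/4}+dL^{3/4}\big).\tag{1}$$

Some comments follow.

- Up to logarithms, the theorem implies the bound $\tilde O(BPd+R\sqrt{dLn}+\epsilon\sqrt d\,n)$ of Chan et al. For $n\ge dL$, use $\Lambda\le R^2n$ and $L\lesssim d\iota$. For $n<dL$, their bound is vacuous.
- The proof uses only that the sets are nested and contain $g_\star$. If the true noise level is below $B$, one may intersect them with the sequential least-squares sets of Chan et al. and keep the better guarantee.
- For $P=1$, the rate (1) improves on $d\sqrt{L\Lambda}+dL$ by a factor $\tilde\Omega(L^{1/4})$ for every $\Lambda$. The factor is $\sqrt d$ once $\Lambda\ge dL$.
- The guarantee is statistical. The algorithm enumerates exponentially large sets.

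**Example 1 (Rare Successes).** For rewards in $\{0,1\}$, we have $\Lambda\le\sum_i\max_{x\in\mathcal X_i}f_\star(x)$. So the horizon is replaced by the expected number of successes of the optimal policy.

**Example 2 (Sparse Linear Models).** For $s$-sparse linear functions on $\mathbb R^k$ at unit scale, $d=\tilde O(k)$ and $L=\tilde O(s)$. The bound $\tilde O(Pk+\sqrt{skTP})$ becomes $\tilde O(Ps+\sqrt{sk\Lambda}+(sk)^{3/4}\Lambda^{1/4}+ks^{3/4})$.

## 3 Confidence Sets from Short Descriptions

We first explain the exponent informally, for small $\Lambda$ and constant widths. An online forecaster can achieve total absolute error about $L$. The eluder argument turns a total *squared* error $m$ into $md$ uncertain steps. If the errors have unit size, this gives $dL$.

Large errors can be made rarer. Distribute observations among $m$ independent sequences, each of which determines $g_\star$ at most later actions. One sequence carries absolute error at most $L/m$. On it, about $(L/(ma))^2$ corrections to the forecasts describe $g_\star$ to Euclidean accuracy $a$. A second forecaster, whose experts are these lists of corrections, pays only this description length for its errors of size $a$. Over dyadic $a\ge a_0$, the squared error is about
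$$a_0L+\sum_{a\ge a_0}a\,\big(L/(ma)\big)^2,$$
which is $L^{3/2}/m$ at $a_0=\sqrt L/m$. This is at most $m$ when $m=L^{3/4}$.

### 3.1 Epochs

Rescale so that $R=1$, and put
$$H=L+\iota,\qquad\bar\epsilon=\epsilon+2/n,\qquad\tau_0=2+\sqrt{2\iota}.$$
From now on, $r_i$ is the reward clipped to $[1-\tau_0,\tau_0-1]$, with conditional mean $\bar r_i$ and conditional variance $\sigma_i^2$. Clipping does not increase the variance, and by the subgaussian tail bound it moves the mean by at most $1/n$. Hence $\sum_i\sigma_i^2\le\Lambda$ and $|\bar r_i-g_\star(x_i)|\le\bar\epsilon$.

At step $i$, let $V$ be the least power of two that is at least
$$2\min_{g\in\mathcal G}\sum_{j<i}(r_j-g(x_j))^2+3\tau_0^2H.$$
An *epoch* is a maximal interval on which $V$ is constant. There are $O(\iota)$ epochs. At the start of each one, everything below except the sets $\mathcal G_i$ is reset, with
$$\tau=\tau_0+\sqrt{\frac V{dH}},\qquad F=\sqrt{dHV}+\tau d\sqrt H+\bar\epsilon\sqrt d\,n,$$
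$$G=C_3\iota^2\big(F+\sqrt{\tau dHF}\big),\qquad W(h)=C_1\iota\tau h.$$
The universal constants $C_1,C_2,C_3$ are chosen large enough, in this order.

### 3.2 A Forecaster That May Abstain

The forecaster has a finite set of experts with a prior $\pi$, and parameters $0<b\le\theta$ and $h\ge\iota$. Writing $s=(|u|-b)_+$, define
$$\psi(u)=\operatorname{sign}(u)\min\{1,s/\theta\},\qquad\phi(u)=s\,|\psi(u)|,\qquad q=\tau^2h/V.$$
The weights start at $\mu=\pi$. When the forecaster is called, each expert $e$ predicts some $z_e\in[-1,1]$, and the following happens.

1. It forecasts a point $y\in[-1,1]$ with $\sum_e\mu(e)\psi(z_e-y)=0$. Such a point exists by continuity.
2. It computes $v=\sum_e\mu(e)\psi(z_e-y)^2$ and *flags* the step if $v>q$.
3. With $\eta=\min\{1,\sqrt{q/v}\}/(144\tau)$ and reward $r$, it updates
$$X_e=\eta\Big(\psi(z_e-y)(r-y)-\tfrac12\phi(z_e-y)\Big),\qquad\mu(e)\leftarrow\Big(1-\frac1n\Big)\frac{\mu(e)e^{X_e}}{\sum_{e'}\mu(e')e^{X_{e'}}}+\frac{\pi(e)}n.$$

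### 3.3 Layers

Define the width $w_i(x)=\max_{g,g'\in\mathcal G_i}|g(x)-g'(x)|$. There is one *layer* for each $\gamma\in\{G/n,2G/n,4G/n,\dots\}$ with $\gamma<2$. Step $i$ is sent to the layer with $\gamma<w_i(x_i)\le2\gamma$, and to no layer if $w_i(x_i)\le G/n$. The parameters of a layer are
$$m=\Big\lceil\frac G{d\gamma}\Big\rceil,\qquad\theta_0=\frac V{\tau md}+\bar\epsilon,\qquad a_0=\frac{C_2\iota F}{md},\qquad\bar W=\frac{W(H)}m.$$

The layer has a *base forecaster* with experts $\mathcal G$, the uniform prior, and $(b,\theta,h)=(\bar\epsilon,\theta_0,H)$. Expert $g$ predicts $g(x_i)$. We denote its forecasts by $y_i^0$ and its function $\phi$ by $\phi_0$.

The layer also has a *level* for each $a\in\{a_0,2a_0,4a_0,\dots\}$ with $a\le\gamma$. Put
$$\lambda_a=\frac{a^2}{16\bar W},\qquad h_a=32\iota\Big(1+\frac{\bar W^2}{a^2}\Big).$$
Level $a$ holds $m$ initially empty sequences of steps, called *tracks*, and a forecaster with $(b,\theta,h)=(2a,2a,h_a)$ and forecasts $y_i^a$.

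Its experts are the pairs $(j,\omega)\in[m]\times\{-n,\dots,n\}^d$. Under the prior, all coordinates are independent, $j$ is uniform, and each $\omega_l$ takes each nonzero value with probability $1/(4dn)$. If track $j$ is currently $(i_1,\dots,i_k)$, the expert finds the first $g\in\mathcal G$ with
$$\sum_{l\le k}\big(g(x_{i_l})-y^0_{i_l}-\lambda_a\omega_l\big)^2\le a^2/4\tag{2}$$
and predicts $g(x_i)$. If there is no such $g$, it predicts $0$.

> **Algorithm 2: Processing Step $i$ in Its Layer**
>
> 1. Call the base forecaster. If it flags the step, stop.
> 2. For each level $a$: if $x_i$ is $a$-independent of the actions of some track, append $i$ to one such track. Otherwise call the level's forecaster.
> 3. If the step was neither appended nor flagged at any level, it is *kept*. In that case, delete every $g$ that violates one of the following tests, which range over the layer's kept steps so far:
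> $$\sum_{j\text{ kept}}\phi_0\big(g(x_j)-y_j^0\big)\le W(H),\qquad\#\{j\text{ kept}:|g(x_j)-y_j^a|>5a\}\le\frac{W(h_a)}a\ \text{ for each level }a.\tag{3}$$

The functions that remain form $\mathcal G_{i+1}$. A deletion that would leave no function is skipped.

**Proposition 1.** *However the actions are chosen, with probability at least $1-\delta$ we have $g_\star\in\mathcal G_{n+1}$ and $\sum_iw_i(x_i)=\tilde O(\Psi+\sqrt{RdL\,\Psi})$.*

## 4 Parallel Regret Lower Bounds

**Theorem 2.** *There is a universal constant $C$ such that the following holds. Let $B=R=1$ and $\epsilon=0$, and suppose that*
$$C\log^6n\le L\le d,\qquad L\le\Lambda\le n,\qquad T\ge(dL)^2.$$
*Then there is a class with $\log|\mathcal F|\le L$ and $\dim_E(\mathcal F,1/n)\le d$ such that every algorithm, in some environment with total variance at most $\Lambda$, has*
$$\mathbb E\,\mathcal R(T,P)\ge\tilde\Omega\big(PL+\sqrt{dL\Lambda}+(dL)^{3/4}\Lambda^{1/4}+dL^{3/4}\big).$$

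The first two terms come from familiar constructions. For the last two, the learner must try a long sequence of risky arms, of which one is good. A small eluder dimension forces different hypotheses about the good arm to differ on earlier arms. We let them differ in the positions of small, rarely observed spikes. The environment assigns spike positions to hypotheses only after seeing which spikes were observed, so the observed ones reveal nothing about the good arm.

- Together with Theorem 1 at $\delta=1/n$, this gives the table in the introduction.
- For $P=1$ and $L=\Lambda=d$, the minimax regret is $\tilde\Theta(d^{7/4})$. The earlier upper bound was $\tilde O(d^2)$, while linear classes admit $\tilde O(d^{3/2})$. So the guarantee of Zhao et al. (2023) does not extend to all classes of eluder dimension $d$.

## 5 Conclusions

We have determined the minimax parallel regret, up to logarithms, in terms of the number of processors, the eluder dimension, the entropy and the total variance. Parallelism costs an additive $PL$, and the product $dL$ is not a barrier when the variance is small.

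Three questions remain open. We do not determine the rate for $\Lambda<L$. Our three-quarters lower bound uses contexts that depend on past noise, and a smaller rate may hold for contexts fixed in advance. Finally, we do not know whether (1) can be attained efficiently.

## Appendix A. Proofs for Regret Upper Bounds

We use one concentration inequality throughout. Let $Y_i\in[0,b]$ be adapted, with conditional means $\bar Y_i$. With probability at least $1-e^{-x}$ each, and for all $k$ at once,
$$\sum_{i\le k}Y_i\le2\sum_{i\le k}\bar Y_i+bx,\qquad\sum_{i\le k}Y_i\ge\frac12\sum_{i\le k}\bar Y_i-bx.\tag{4}$$
Both follow from Ville's inequality, since $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

**Proof of Theorem 1.** For a step $i$ of round $t$, let $\bar w_i=\mathbb E_{g\sim\nu_t}w_i(x_i^g)$, and let $p_t=\nu_t(\mathcal G\setminus\mathcal G_{tP+1})$. Averaging over independent $g,g'\sim\nu_t$,
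$$\mathbb E_g\Delta_i(g)=\mathbb E_{g,g'}\big[g'(x_i^{g'})-g(x_i^{g'})\big]\le\bar w_i+4Bp_t,$$
because both functions lie in $\mathcal G_i$ except with probability $2p_t$. Since $\Delta_i\ge0$,
$$\frac{\sum_gQ_{t+1}(g)}{\sum_gQ_t(g)}\le1-p_t+\frac1{4BP}\sum_{i\text{ in round }t}(\bar w_i+4Bp_t)=1+\frac1{4BP}\sum_{i\text{ in round }t}\bar w_i.$$

On the event of Proposition 1, $g_\star$ is never deleted. As $\log(1+u)\ge u/2$ on $[0,1/2]$, we have $\log Q_{T+1}(g_\star)\ge\sum_i\Delta_i(g_\star)/(8BP)$. Comparing with the total weight gives
$$\sum_i\Delta_i(g_\star)\le8BPL+2\sum_i\bar w_i.$$
Just before $x_i$ is drawn, $\Delta_i(g_\star)$ and $\bar w_i$ are the conditional means of $g_\star(x_i^{g_\star})-g_\star(x_i)$ and $w_i(x_i)$. Two applications of (4) yield
$$\mathcal R(T,P)\le16BPL+8\sum_iw_i(x_i)+18B\log(1/\delta)+2(\epsilon n+B).$$
Proposition 1 completes the proof. ∎

### A.1 Bounding the Sum of Widths

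We first record some relations between the parameters of a layer. Since $G\ge2d>d\gamma$ and $\gamma\ge G/n$,
$$G\le md\gamma\le2G,\qquad md\le2n.\tag{5}$$
Put $u=F/(md)$. The definitions give
$$\sqrt d\,\bar\epsilon\le2u,\qquad\theta_0\le3u,\qquad\bar W\le C_1\iota\sqrt H\,u.$$
Using $H\lesssim d\iota$, they also give
$$\theta_0\bar W=\frac{C_1\iota HV}{m^2d}+\bar\epsilon\bar W\lesssim\iota^{3/2}u^2.$$
So for large $C_2$,
$$\theta_0\le a_0,\qquad\bar W\le\sqrt H\,a_0,\qquad d\bar\epsilon^2\le a_0^2/16,\qquad\theta_0\bar W\le a_0^2/32.\tag{6}$$
In particular $\lambda_a\ge2\theta_0$. All $a$ and $\gamma$ are at least $2/n$. Hence every track has length at most $d$, and there are $O(\iota)$ layers with $O(\iota)$ levels each. Finally, the definition of $\phi_0$ gives
$$\min\{|z|,\lambda\}^2\le2\bar\epsilon^2+2\lambda\phi_0(z)\qquad\text{for all }z\in\mathbb R,\ \lambda\ge\theta_0.\tag{7}$$

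**Proof of Proposition 1.** Work on the event of Lemma 2 below. There $g_\star$ passes every test, so no deletion is skipped. By Lemmas 1 and 2, a layer receives $O(\iota^2md)$ steps in an epoch. By (5), their widths sum to $O(\iota^2G)$. The steps of an epoch that are sent to no layer contribute at most $G$. Thus $\sum_iw_i(x_i)\lesssim\iota^4G$, with $G$ taken from the last epoch.

In that epoch, $V\lesssim\Lambda+n\bar\epsilon^2+\tau_0^2H$. Using $H\lesssim\iota\min\{L,d\}$ and $\bar\epsilon\sqrt{Hn}\le\bar\epsilon n+3H$, we get $F=\tilde O(\Psi)$. Also $\tau dH\le\tau_0dH+F$. Hence $G=\tilde O(\Psi+\sqrt{dL\Psi})$. ∎

**Lemma 1.** *If no deletion is skipped, a layer keeps at most $md$ steps in an epoch.*

*Proof.* Let $i$ be one of the first $md+1$ kept steps. Choose $g,g'\in\mathcal G_i$ with $|g(x_i)-g'(x_i)|>\gamma$. For each earlier kept step $j$, let $D_j=|g(x_j)-g'(x_j)|$. Since $g,g'\in\mathcal G_j$, we have $D_j\le2\gamma$.

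Both functions pass (3). By (7),
$$\sum_j\min\{D_j,10a_0\}^2\lesssim md\bar\epsilon^2+a_0W(H).$$
Each $D_j>10a_0$ lies in $(10a,20a]$ for some level $a$, and at most $2W(h_a)/a$ steps have $D_j>10a$. With $\bar W^2\le Ha_0^2$, this gives
$$\sum_jD_j^2\lesssim md\bar\epsilon^2+a_0W(H)+\sum_aaW(h_a)\lesssim md\bar\epsilon^2+\iota^2\tau Ha_0+\iota^2\tau\gamma.$$
Dividing by $m\gamma^2$ and using (5) and $\gamma\ge G/n$,
$$\frac{\sum_jD_j^2}{m\gamma^2}\lesssim\frac{F^2}{G^2}+\frac{\iota^3\tau dHF}{G^2}+\frac{\iota^2F}G.$$
For large $C_3$, we conclude that $\sum_jD_j^2\le m\gamma^2$.

Now follow Russo and Van Roy (2013) and place the kept steps, in order, into $m$ sequences. When step $i$ arrives, some sequence has $\sum D_j^2\le\gamma^2$. Then $x_i$ is $\gamma$-independent of that sequence, and we append it there. Each sequence has length at most $d$, so there cannot be $md+1$ kept steps. ∎

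### A.2 Constructing Confidence Sets

**Lemma 2.** *With probability at least $1-\delta$, the following hold in every epoch:*

1. *$V\lesssim\Lambda+n\bar\epsilon^2+\tau_0^2H$;*
2. *$g_\star$ passes every test (3);*
3. *each layer receives $O(\iota^2md)$ steps that it does not keep.*

*Proof.* For each $g\in\mathcal G$, the variable $(r_j-g(x_j))^2$ lies in $[0,\tau_0^2]$ and has conditional mean at least $\sigma_j^2$. For $g_\star$, the mean is at most $\sigma_j^2+\bar\epsilon^2$. Apply (4) with $x=H$ and a union bound. Except with probability $\delta/4$, item 1 holds and $V\ge\sum_{j\le i}\sigma_j^2$ at every step $i$.

Below we apply Lemma 3 once to each base forecaster and once for each track, conditionally on the start of the epoch. These are $O(\iota^3n)$ applications, so all of them succeed except with probability $\delta/2$.

*The base forecaster.* Take $E_i=\{g_\star\}$ in Lemma 3. Then the sum of $\phi_0(g_\star(x_j)-y_j^0)$ over all unflagged steps is at most $W(H)$. This gives the first test.

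*A level $a$.* Define the *mass* of a track as the sum of $\phi_0(g_\star(x_i)-y_i^0)$ over its steps. For the $l$-th step $i_l$ of track $j$, let $z_l=g_\star(x_{i_l})-y^0_{i_l}$, and let $\omega_l^\star$ be $z_l/\lambda_a$ rounded toward zero. Since $\lambda_a\ge4/n$, we have $|\omega_l^\star|\le n$.

Let $E_i$ consist of the experts $(j,\omega)$ that agree with $\omega^\star$ on the part of track $j$ present at step $i$. These sets decrease, and the members of $E_i$ have made identical predictions so far. We check the remaining hypotheses of Lemma 3 for as long as the mass of track $j$ is at most $\bar W$.

The rounding error is at most $\min\{|z_l|,\lambda_a\}$. By (6) and (7),
$$\sum_l(z_l-\lambda_a\omega_l^\star)^2\le2d\bar\epsilon^2+2\lambda_a\bar W\le a^2/4.$$
So $g_\star$ satisfies (2), and the function chosen by the expert is within Euclidean distance $a$ of $g_\star$ on the track. The forecaster is called only when $x_i$ is $a$-independent of no track. Hence the prediction is within $a$ of $g_\star(x_i)$, and within $2a$ of $\bar r_i$.

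If $\omega_l^\star\ne0$, then $|z_l|\ge\lambda_a\ge2\theta_0$, so $\phi_0(z_l)\ge\lambda_a/2$. There are therefore at most $32\bar W^2/a^2$ nonzero symbols, and
$$\log\frac1{\pi(E_i)}\le\log m+1+\frac{32\bar W^2}{a^2}\log(4dn)\le h_a.$$

The $m$ tracks of the level are disjoint and contain no step flagged by the base forecaster. So one of them has mass at most $W(H)/m=\bar W$ for the whole epoch. For this track, the conclusion of Lemma 3 covers every call. A kept step with $|g_\star(x_i)-y_i^a|>5a$ has the expert's prediction more than $4a$ from $y_i^a$, and so contributes more than $2a$ to a sum bounded by $W(h_a)$. This gives the second test.

*Steps not kept.* Every forecaster has $\theta\ge V/(\tau md)$, so it flags at most $C_1\iota md$ steps. Each level appends at most $md$ steps. Summing over the $O(\iota)$ levels gives item 3. ∎

**Lemma 3.** *Fix a constant $C_0$, and let $C_1$ be large enough. Number the calls to a forecaster by $i=1,2,\dots$. Let $E_1\supseteq E_2\supseteq\cdots$ be sets of experts, with $E_i$ determined before the reward of call $i$ is drawn. Say that call $i$ is valid if all earlier calls are valid and:*

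- *the experts in $E_i$ make identical predictions at calls $1,\dots,i$;*
- *their prediction $z_i^\star$ satisfies $|z_i^\star-\bar r_i|\le b$;*
- *$\pi(E_i)\ge e^{-h}$ and $\sum_{j\le i}\sigma_j^2\le V$.*

*With probability at least $1-e^{-C_0\iota}$, the sum of $\phi(z_i^\star-y_i)$ over valid unflagged calls is at most $W(h)$, and at most $C_1\iota V/(\tau\theta)$ valid calls are flagged.*

*Proof.* Consider a valid call $i$. The ratio $\mu(e)/\pi(e)$ is the same for all $e\in E_i$. Denote it by $\rho_i$ before the update and by $\rho_{i+1}$ after it. Both lie in $[1/n,e^h]$. Write $\phi^\star,\psi^\star,X^\star$ for the quantities of these experts, and put $\Delta=\bar r_i-y$. Then
$$\log\rho_{i+1}\ge\log\rho_i+X^\star-\log\mathbb E_\mu e^X-2/n.$$

Since $|z^\star-\bar r_i|\le b$, we have $\psi^\star\Delta\ge\phi^\star$. Hence $\mathbb E_iX^\star\ge\eta\phi^\star/2$.

For the normalizer, use $|X_e|\le1$, $\mathbb E_\mu\psi=0$ and $\theta\psi^2\le\phi\le2$. With $e^x\le1+x+x^2$,
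$$\log\mathbb E_\mu e^X\le-\Big(\frac\eta2-\eta^2\Big)\mathbb E_\mu\phi+2\eta^2v(r-y)^2\le-\frac{\eta\theta v}4+2\eta^2v(r-y)^2.$$
The conditional mean of $(r-y)^2$ is $\sigma_i^2+\Delta^2$. The choice of $\eta$ ensures $2\eta^2v\le h/V$. Moreover, $v\le1$, $|\Delta|\le3$ and $|\Delta|\le3\theta+\phi^\star$, so
$$2\eta^2v\Delta^2\le18\eta^2(\theta v+\phi^\star)\le A_i,\qquad\text{where }A_i=\eta(\theta v+\phi^\star)/8.$$
Together these give
$$\mathbb E_i\log\rho_{i+1}\ge\log\rho_i+A_i-h\sigma_i^2/V-2/n.$$

We pass to a tail bound as in Khas'minskii's lemma. The potential
$$\Phi_i=2h-\log\rho_i+h\Big(1-\frac1V\sum_{j<i}\sigma_j^2\Big)+2\Big(1-\frac{i-1}n\Big)$$
lies in $[h,5h]$ before and after each valid call, and
$$\mathbb E_i\Phi_{i+1}\le\Phi_i-A_i\le\Phi_ie^{-A_i/(5h)}.$$
Both $A_i$ and the validity of call $i$ are determined before its reward. So $\Phi_{i+1}\exp(\sum_{j\le i}A_j/(5h))$, stopped before the first invalid call, is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-C_0\iota}$,
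$$\sum_{i\text{ valid}}A_i\le5h(\log5+C_0\iota).$$
An unflagged call has $A_i\gtrsim\phi^\star/\tau$. A flagged call has $A_i\gtrsim\theta q/\tau=\theta\tau h/V$. Both claims follow. ∎

## Appendix B. Proofs in Section 4

**Proof of Theorem 2.** Let $\ell$ be the least even integer above $C'\log n$, for a large universal constant $C'$. We use the size of $\ell$ to absorb constants. Replace $(d,L,\Lambda)$ by $(\lfloor d/\ell^6\rfloor,\lfloor L/\ell^6\rfloor,\Lambda/\ell^6)$. We may then exceed each of the three budgets by a factor $\ell^6$, and we have
$$1\le L\le d\le n,\qquad L\le\Lambda\le n,\qquad T\ge(9dL)^2.$$
It suffices to treat the largest term of the bound.

For $PL$, we argue as in Han et al. (2020) and Chan et al. (2021). Let $f_z(j,v)=z_jv$ for $z\in\{\pm1\}^L$, $j\in[L]$ and $v=\pm1$. This class has eluder dimension at most $L$. Use no noise, and in round $j\le L$ offer $\{(j,1),(j,-1)\}$ to every processor. For uniform $z$, each of these rounds has expected regret $P$.

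For the other terms, Lemma 5 covers $\Lambda\ge dL$ and Lemma 6 covers $\Lambda\le dL$. ∎

### B.1 Random Codes

Put $K=\ell^5d$. Call a list of pairs of distinct labels *fresh* if the first label of each pair occurs in no earlier pair. Sublists of fresh lists are fresh. Any collection of pairs that involves at least $2j$ labels contains a fresh list of $j$ pairs: take a spanning forest and list its edges as (child, parent), moving outward from the roots.

**Lemma 4.** *Let $\log|\Theta|,\log|\mathcal X|\le L\ell^3$ and $L/(2d)\le q\le1/2$. Let $c(\theta,x)$ be independent Bernoulli$(q)$ bits. With probability at least $0.99$, the following holds. Suppose the functions $f_\theta=u_\theta+b\,c(\theta,\cdot)$ are bounded by $1$, and any two values $u_\theta(x),u_{\theta'}(x)$ are equal or at least $2b$ apart. Then there is no $\alpha$-independent sequence of length $2K$ with $1/n\le\alpha<b\sqrt{qK}/2$.*

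*Proof.* Fix $K$ distinct points and a fresh list of $K/(2\ell)$ pairs. For each pair and point, the two bits differ with conditional probability at least $q$, given the previous outcomes. By (4), some pair differs on at least $qK/4$ of the points, except with probability $e^{-qK^2/(8\ell)}$. This beats a union bound over the at most $e^{3KL\ell^3}$ choices. Such a pair is at Euclidean distance at least $b\sqrt{qK}/2$ on these points.

Now suppose a sequence as in the statement exists. Its points are distinct. Let $J$ be the set of labels in the witnesses $(\theta_l,\theta'_l)$ of its last $K$ points $x_1,\dots,x_K$. Put
$$\mathbf y_l=(f_\theta(x_l))_{\theta\in J},\qquad\mathbf v_l=\mathbf e_{\theta_l}-\mathbf e_{\theta_l'},\qquad\mathbf V_l=\frac{\alpha^2}2\mathbf I+\sum_{j<l}\mathbf y_j\mathbf y_j^\top.$$
Then $\mathbf v_l^\top\mathbf V_l\mathbf v_l\le2\alpha^2$ and $|\mathbf v_l^\top\mathbf y_l|>\alpha$, so $\mathbf y_l^\top\mathbf V_l^{-1}\mathbf y_l>1/2$. Comparing determinant and trace gives $(3/2)^K\le(1+2Kn^2)^{|J|}$, and hence $|J|\ge K/\ell$.

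These witnesses therefore contain a fresh list of $K/(2\ell)$ pairs. Each pair is within $\alpha$ on the first $K$ points of the sequence, which contradicts the first paragraph. ∎

### B.2 Large Variance Lower Bound

**Lemma 5.** *If $\Lambda\ge dL$, some class within the enlarged budgets forces expected regret $\Omega(\sqrt{dL\Lambda})$.*

*Proof.* Let $\Theta=\mathcal X$ have $\lceil e^{L\ell}\rceil$ elements. Take $q=1/2$, $\gamma=\frac12\sqrt{dL/\Lambda}$, $b=\gamma/(2\sqrt d)$, and
$$f_\theta(x)=\gamma\mathbf 1\{x=\theta\}+b\,c(\theta,x).$$
All differences are below $2\gamma<b\sqrt{qK}/2$. So Lemma 4 provides a code with eluder dimension at most $2K$.

Draw $\theta$ uniformly. In the first $\lfloor\Lambda\rfloor$ steps, offer $\mathcal X$ with standard Gaussian noise, and use no noise afterwards. Consider these first steps with the term $\gamma\mathbf 1\{x=\theta\}$ removed from the rewards. The transcript then has mutual information at most $\Lambda b^2/2=L/32$ with $\theta$. By Fano's inequality for lists, $\theta$ is played with probability at most
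$$\frac{L/32+\log2}{\log(|\Theta|/n)}\le\frac12.$$
The real run agrees with this one until $\theta$ is played, and every other action costs at least $\gamma/2$. ∎

### B.3 Three-Quarters Lower Bound

**Lemma 6.** *Let $\Lambda\le dL$ and $F=\sqrt{dL\Lambda}+d\sqrt L$. Some class within the enlarged budgets forces expected regret $\Omega(\sqrt{dLF}/\ell)$.*

*Proof.* Set
$$k=\big\lceil\sqrt{dL/F}\,\big\rceil,\qquad D=\lceil d/k^2\rceil+1,\qquad M=LDk,$$
$$a=\frac1{\ell^2k},\qquad b=\frac a{2\sqrt L},\qquad q=\frac L{2d},\qquad\lambda=\min\Big\{\frac14,\frac\Lambda M\Big\}.$$
Since $d\sqrt L\le F\le2dL$, we have $k^2\le4d$, $Dk^2\le9d$, and $\sqrt{dLF}/3\le M\le9dL/k$. Substituting $k^2\ge dL/F$ gives
$$Mqb\lesssim L\cdot\frac F{d\sqrt L}\le2\Lambda,\qquad\frac{Mqb^2}\lambda\lesssim L\cdot\frac{F^2}{dL\Lambda}.\tag{8}$$
One of the two summands of $F$ is at least $F/2$, so
$$M\min\{qb,\ qb^2/\lambda\}\lesssim L.\tag{9}$$

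**The class.** Divide the *stages* $1,\dots,M$ into $L$ consecutive blocks. Divide each block into $D$ cells of $k$ stages, labelled by $\mathbb Z_D$. Stage $i$ lies in block $\beta(i)$ and cell $u(i)$.

A parameter is a triple $\theta=(s,z,\omega)$. Here $s\in[M]$ is the *good stage*, $z\in\mathbb Z_D^{L\times\ell}$ gives $\ell$ spike positions in each block, and $\omega$ ranges over a set $\Omega$ of size $\lceil e^{L\ell^2}\rceil$. Draw independent uniform tables $\pi_{\beta j}(s)\in\mathbb Z_D$ and $h_i(s)\in[64]$, and an independent code $c$ as in Lemma 4.

A *record* lists, for each block $\beta$ in an initial segment, a nonempty set $S_\beta\subseteq[\ell]$ and a vector $w_\beta\in\mathbb Z_D^\ell$. It is *complete* if it covers all blocks. The parameter $\theta$ *agrees* with a record if
$$z_{\beta j}=w_{\beta j}+\pi_{\beta j}(s)\mathbf 1\{j\in S_\beta\}\quad\text{for all listed }\beta\text{ and all }j.\tag{10}$$
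An arm is a pair $x=(i,\rho)$, where $\rho$ is a record of the blocks before $\beta(i)$. Define
$$f_\theta(x)=\tfrac12\mathbf 1\{i=s\}+a\varphi_\theta(x)+b\,c(\theta,x),\qquad\varphi_\theta(x)=\begin{cases}\#\{j:z_{\beta(i)j}=u(i)\}&\text{if }\theta\text{ agrees with }\rho,\\-h_i(s)&\text{otherwise.}\end{cases}$$
There is also a *safe* arm with deterministic reward $1/4$, which does not affect the eluder dimension. The numbers of parameters, arms and records are each at most $e^{L\ell^3}$.

**The eluder dimension is at most $6K$.** The tables have the following two properties with probability at least $0.99$.

*(a) For any $K$ stages and any fresh list of $K/2$ pairs $(s,s')$, the equality $h_i(s)=h_i(s')$ holds for at most $1/16$ of the combinations of a stage and a pair.*

This follows from (4) with $x=K\ell$ and a union bound over at most $M^{2K}$ choices.

Given a complete record, let $N_i(s)$ be the value of $\#\{j:z_{\beta(i)j}=u(i)\}$ forced by (10). Say that stage $i$ *separates* $(s,s')$ if $h_i(s)\ne h_i(s')$ and $N_i(s)\ne N_i(s')$.

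*(b) For any complete record, any set $I$ of $K/4$ stages, and any fresh list of $K/4$ pairs, some pair is separated by more than $4/a^2$ stages of $I$.*

To prove (b), count the separating stages of $I$ for each pair and block in turn. Each count is at most $2\ell k$, since $N_i(s)$ is nonzero on at most $\ell$ cells of a block. Pick $j\in S_\beta$. By freshness, $\pi_{\beta j}(s)$ and the values $h_i(s)$ in this block are independent of the earlier counts. Given all other table entries, each stage in the block separates the pair with probability at least $63/(64D)$. So the conditional means sum to at least $K^2/(17D)$.

Apply (4) with $x=K\ell$, which covers the union over at most $e^{L\ell^3}M^K$ choices. As $K/D\ge\ell^5k^2/9$, the total count is at least $K^2/(68D)$. Some pair is then separated at least $K/(17D)>4\ell^4k^2=4/a^2$ times, which proves (b).

Now take an $\alpha$-independent sequence of length $6K$ with $\alpha\ge1/n$. Lemma 4 excludes $\alpha<3a\ell$, so assume $\alpha\ge3a\ell$. The last two terms of $f_\theta$ vary by at most $3a\ell\le0.1$. So in the witness of an arm of stage $i$, exactly one parameter has good stage $i$, and $\alpha<0.6$. That witness differs by at least $0.4$ on every arm of stage $i$. Hence no stage occurs four times, and we can pass to a subsequence of $2K$ arms with distinct stages.

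Let $A$ be its first $K$ arms. Among the witnesses of the other $K$ arms, choose $K/2$ whose good stages form a fresh list. Wherever $\varphi_\theta\ne\varphi_{\theta'}$, the two functions differ by at least $a/2$. Therefore
$$\text{each chosen witness has }\varphi_\theta\ne\varphi_{\theta'}\text{ on at most }4/a^2\le K/16\text{ arms of }A.\tag{11}$$
If $\varphi_\theta(x)=\varphi_{\theta'}(x)$ and $h_i(s)\ne h_i(s')$, then both parameters agree with the record of $x$. By (a) and (11), this is so for at least $7/8$ of the combinations of a chosen witness and an arm of $A$.

Consider the half of $A$ with the latest stages. By averaging, it contains an arm $(i^\circ,\rho^\circ)$ such that $K/4$ of the chosen witnesses have both parameters agreeing with $\rho^\circ$. A block has $Dk\le K/4$ stages, so at least $K/4$ arms of $A$ lie in blocks before $\beta(i^\circ)$. Apply (b) to a completion of $\rho^\circ$. It gives one of these witnesses that is separated at more than $4/a^2$ of these arms.

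At each such arm we have $\varphi_\theta\ne\varphi_{\theta'}$, whatever the arm's own record is. If both parameters agree with that record, the values are $N_i(s)\ne N_i(s')$. If exactly one does, exactly one value is negative. If neither does, the values are $-h_i(s)\ne-h_i(s')$. This contradicts (11).

**The environment.** Fix $\theta=(s,z,\omega)$. All processors except the first are offered only the safe arm. In stage $i$, the first processor is offered the safe arm and $x^{(i)}=(i,\rho)$, where $\rho$ is the current record. The stage lasts until $x^{(i)}$ is played. Its reward is
$$\tfrac12\mathbf 1\{i=s\}+\sum_{j=1}^\ell Y_{ij}+Y_{i0}-\lambda,$$
with independent draws
$$Y_{ij}\sim\mathrm{Bernoulli}\big(a\mathbf 1\{z_{\beta(i)j}=u(i)\}\big),\qquad Y_{i0}\sim\mathrm{Bernoulli}\big(\lambda+b\,c(\theta,x^{(i)})\big).$$

At the end of block $\beta$, let $S_\beta$ be the set of $j\in[\ell]$ with $Y_{ij}=0$ throughout the block. Choose $w_\beta$ to satisfy (10), and extend the record. If $S_\beta$ is empty, or after stage $M$, only the safe arm is offered from then on. An empty set occurs with probability at most $L2^{-\ell}\le1/4$.

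The true parameter always agrees with the record, so the mean rewards are given by $f_\theta$. By (4) and a union bound, with probability at least $0.99$ the code satisfies $\sum_ic(\theta,x^{(i)})\le2qM+3L\ell^3$ for every parameter and complete record. By (8), the total variance is then at most
$$L\ell ka+M\lambda+b(2qM+3L\ell^3)\le\ell^4\Lambda.$$

**The observations hide the good stage.** Let the *tape* consist of the variables $Y_{ij}$ and the record, generated as if every stage were played. Its law does not depend on the learner. Let $\mathbb P_s$ be this law for uniform $(z,\omega)$. Let $\mathbb Q$ be the law when the $Y_{i0}$ are replaced by independent Bernoulli$(\lambda+bq)$ variables.

The law $\mathbb Q$ does not depend on $s$. Indeed, the data for different $(\beta,j)$ are independent. If $j\notin S_\beta$, then $w_{\beta j}=z_{\beta j}$ does not involve $s$. The event $j\in S_\beta$ has probability $(1-a)^k$ for every value of $z_{\beta j}$, so on this event $w_{\beta j}$ is uniform.

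To compare $\mathbb P_s$ with $\mathbb Q$, condition on $z$ and on the $Y_{ij}$ with $j\ge1$. This fixes the arms. The likelihood ratio of $(Y_{i0})_i$ is $\bar Z=|\Omega|^{-1}\sum_\omega Z_\omega$, where $Z_\omega$ is the ratio for the parameter $(s,z,\omega)$. For fixed $(Y_{i0})_i$, the $Z_\omega$ are independent with mean one over the draw of the code.

Take expectations over both $\mathbb Q$ and the code. Each $Z_\omega$ is a product of at most $M$ independent factors $\zeta\in[0,1/q]$, with
$$\mathbb E\zeta=1,\qquad\mathbb E|\zeta-1|\le4qb,\qquad\mathbb E(\zeta-1)^2\le2qb^2/\lambda.$$
Let $p=1+1/\ell$. Using $\zeta^{1/\ell}\le1+(\zeta-1)/\ell$ for $\zeta\le2$, and $\zeta^{1/\ell}\le e$ otherwise,
$$\zeta^p\le1+p(\zeta-1)+6\min\{|\zeta-1|,(\zeta-1)^2\}.$$
By (9), $\mathbb EZ_\omega^p\le e^{O(L)}$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jU_j|^p\le2\sum_j\mathbb E|U_j|^p$ for independent centered $U_j$ and $1\le p\le2$. Applied conditionally on $(Y_{i0})_i$, it gives
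$$\mathbb E|\bar Z-1|^p\le2|\Omega|^{-1/\ell}\big(1+e^{O(L)}\big)\le e^{-\ell/2}.$$
So the expected total variation distance between $\mathbb P_s$ and $\mathbb Q$ is at most $e^{-\ell/4}$. By Markov's inequality and a union bound, with probability at least $0.99$,
$$\|\mathbb P_s-\mathbb Q\|_{\mathrm{TV}}\le\frac1{100M}\quad\text{for all }s.\tag{12}$$
Fix tables and a code with all the properties above.

**The regret.** Playing $x^{(i)}$ with $i\ne s$ costs at least $1/8$. Playing the safe arm during stage $s$ costs at least $1/4$. Define the *blank run* by running the algorithm on the tape with the term $\frac12\mathbf 1\{i=s\}$ omitted from the rewards. It agrees with the real run until $x^{(s)}$ has been played.

Suppose that under $\mathbb Q$ the blank run plays $x^{(1)},\dots,x^{(M-1)}$ with probability at least $1/4$. Take $s=M$. By (12), the expected regret is at least $(M-1)/40$.

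Otherwise, with $\mathbb Q$-probability at least $1/2$, no $S_\beta$ is empty and all $T$ rounds are spent in stages before $M$. At least $T-M\ge T/2$ of these rounds are safe plays. So some stage $s$ has at least $T/(4M)$ safe plays in $\mathbb Q$-expectation. By (12) and $T\ge M^2$, it has at least $M/5$ in $\mathbb P_s$-expectation, and the expected regret is at least $M/20$.

In both cases some fixed $\theta$ has expected regret $\Omega(M)$. Finally, divide all rewards and functions by $\ell+2$. The rewards then lie in $[-1,1]$, so Assumptions 1 and 2 hold with $B=R=1$. This increases neither the eluder dimension nor the variance, and leaves regret $\Omega(\sqrt{dLF}/\ell)$. ∎
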